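\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\de}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{{\sf ALG}}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\Par}{{\sf P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bm}{\boldsymbol m}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\Ka}{K_{\rm alg}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}

\title{The Algorithmic Threshold of Ising Spin Glasses of Large Degree}
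\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Alaoui, Montanari and Sellke introduced message passing algorithms for maximizing Ising mixed $p$-spin Hamiltonians, together with an extended Parisi formula, of value $\ALG$, for the energy they reach. We ask how small $\ALG$ can be compared with the true optimum $\OPT$.

For the pure $p$-spin model of unit variance without external field, we prove that as $p\to\infty$ (after the number of spins)
\[
\tfrac p2\,\ALG^2=\log p+\tfrac12\log\log p+1+\tfrac12\log\tfrac4\pi+o(1).
\]
The same expansion holds for the infimum of $\ALG$ over all unit-variance, zero-field mixtures of degree at most $p$. This determines the worst approximation ratio in that class, which is asymptotic to $\sqrt{(\log_2p)/p}$. One control, built from a diffusion in a double well, attains the expansion for all these mixtures. By a theorem of Huang and Sellke for even mixtures, Lipschitz algorithms cannot improve this uniform guarantee.

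For large $p$ it follows that $\ALG$ lies strictly above the energy $\beta_d$ of the predicted dynamical transition, although the two agree in the first two terms: $\frac p2(\ALG^2-\beta_d^2)\to\log\frac4\pi$. It also lies strictly below El Alaoui's shattering bound, which answers his question for pure models of large degree.
\end{abstract}

\section{Introduction}

Let $\boldsymbol G^{(k)}\in(\R^N)^{\otimes k}$, $2\le k\le p$, be tensors with independent standard normal entries, and let $c_2,\dots,c_p$ be real numbers, not all zero. The Ising mixed $p$-spin Hamiltonian is
\[
H_N(\bs)=\sum_{k=2}^p c_kN^{-(k-1)/2}\langle \boldsymbol G^{(k)},\bs^{\otimes k}\rangle,\qquad \bs\in\Sigma_N=\{-1,+1\}^N .
\]
Its law is determined by the \emph{mixture} $\xi(t)=\sum_kc_k^2t^k$. Throughout, mixtures are polynomials with no constant or linear term. We write $\Xi_p$ for the mixtures of degree at most $p$ with $\xi(1)=1$, and call $\xi(t)=t^p$ the pure model. The normalized maximum $N^{-1}\max_{\Sigma_N}H_N$ converges to a constant $\OPT(\xi)$.

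For a nonnegative step function $\gamma$ on $[0,1)$, let $\Phi_\gamma$ solve the Parisi PDE
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\xi''(t)\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0,\qquad \Phi(1,x)=|x|,
\end{equation}
and set $\Par(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\xi''(t)\gamma(t)\,\de t$. The function $\Phi_\gamma(t,\cdot)$ is even, convex and $1$-Lipschitz. Both $\Phi_\gamma$ and $\Par(\gamma)$ extend by continuity, in the norm $\|\xi''\gamma\|_{L^1}$, to the set $\mathscr L$ of $\gamma\ge0$ such that $\xi''\gamma$ is integrable and has bounded variation on each $[0,t]$, $t<1$ \cite[Section 6.1]{AMS21}. The infimum of $\Par$ over non-decreasing $\gamma$ is $\OPT(\xi)$ \cite{AC17}. El Alaoui, Montanari and Sellke \cite{AMS21} removed the monotonicity constraint and considered
\[
\ALG(\xi)=\inf_{\gamma\in\mathscr L}\Par(\gamma).
\]
They proved that incremental approximate message passing (IAMP) reaches this energy whenever the infimum is attained, and that it never does better. The latter statement was subsequently extended to a much larger class. An \emph{$L$-Lipschitz algorithm} is a map $\mathcal A$ from $(\boldsymbol G^{(k)})_k$ to $[-1,1]^N$ that is $L$-Lipschitz for the Euclidean norms.

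\begin{theorem}[\cite{HS25}]\label{thm:HS}
Let $\xi$ be even and $L,\eps>0$. There is $c>0$ such that, for large $N$, every $L$-Lipschitz algorithm satisfies $\mathbb P\big(H_N(\mathcal A)/N\ge\ALG(\xi)+\eps\big)\le e^{-cN}$.
\end{theorem}

The best approximation ratio for these algorithms is thus described by $\ALG/\OPT$. On the sphere the threshold has the closed form $\int_0^1\sqrt{\xi''}$. On the hypercube it is the value of an infinite-dimensional problem involving a nonlinear PDE, and its size is hard to read off. In this paper we evaluate it at large degree. Put
\[
\ell_p=\log p+\tfrac12\log\log p,\qquad \Ka=1+\tfrac12\log\tfrac4\pi\approx1.121 .
\]
We prove the following as $p\to\infty$, the limit $N\to\infty$ being taken first.
\begin{enumerate}
\item The pure model has $\frac p2\ALG(t^p)^2=\ell_p+\Ka+o(1)$.
\item To this precision, the pure model is the hardest in $\Xi_p$. An IAMP algorithm reaches the above energy for every $\xi\in\Xi_p$, with no assumption on the existence of a minimizer of $\Par$. The worst approximation ratio over $\Xi_p$ is
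\[
\sqrt{\frac{\ell_p+\Ka+o(1)}{p\log 2}} .
\]
\item The predicted dynamical transition $\beta_d$ of the pure model, and the shattering bound $\bar\beta_d$ of \cite{Ala24}, obey the expansion in item 1 with constants $0.879\ldots$ and $1.427\ldots$ in place of $\Ka$. Hence $\beta_d<\ALG<\bar\beta_d$ for large $p$.
\end{enumerate}

\subsection{Further background}

The algorithms of \cite{AMS21} build on those of Subag \cite{Sub21} and Montanari \cite{Mon19}; see \cite{Mon26} for a survey. For $p=2$ the no-overlap gap condition, under which $\ALG=\OPT$, was recently established \cite{Lop26,Che26}. For $p=3$ the threshold was computed numerically in \cite{AM20}. The constant $\ALG(t^p)$ also governs local algorithms for random Max-$p$-XOR at large clause density \cite{JMSS22,CHM23}.

Less is known for large $p$. Gamarnik, Jagannath and K{\i}z{\i}lda\u{g} \cite{GJK23} proved an overlap gap property that obstructs stable algorithms at any fixed fraction of $\OPT$ once $p$ is large. One-round local algorithms for Max-$p$-XOR were analyzed in \cite{MH22}. Anschuetz, Gamarnik and Lu \cite{AGL25} proved an overlap gap at energies of order $\sqrt{(\log p)/p}$ in a sparse version of the model, and reported the numerical fit $\ALG(t^p)\approx\sqrt{3.530(\log p)/p}$. Item 1 shows that the limiting coefficient is $2$. We are not aware of an earlier proof of even this leading term.

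The closest work is that of El Alaoui \cite{Ala24}. He proved that, for large $p$, the Gibbs measure shatters above an explicit inverse temperature $\bar\beta_d\le(1+o(1))\sqrt{2(\log p)/p}$, which matches the predicted $\beta_d$ \cite{FLPR12} to first order. He left open how $\bar\beta_d$ compares with $\ALG$, even in the pure model. Item 3 settles this for large $p$.

Item 3 also bears on the proposal of Achlioptas and Coja-Oghlan \cite{ACO08} that algorithms stop where the solution space shatters. In the present model that proposal predicts the first two terms correctly, and the third incorrectly. A similar picture appears in the non-rigorous work of Budzynski and Semerjian \cite{BS20} on hypergraph bicoloring, where biasing the measure moves only the third term of the clustering threshold.

Our lower bound on $\ALG$ uses the control formulation and state evolution of \cite{AMS21}, together with a form of Kramers' law \cite{Kra40} that we prove directly. Our upper bound uses a \emph{decreasing} order parameter, for which \eqref{eq:pde} becomes autonomous after rescaling. We control the rescaled equation by differentiating an exponential moment, following the hypercontractivity arguments of Gross \cite{Gro75} and of Bobkov, Gentil and Ledoux \cite{BGL01}. The two bounds involve the same one-dimensional diffusion.

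\subsection{Notations}

Logarithms are natural unless a base is shown. The letter $G$ denotes a standard normal variable, $\varphi$ its density and $\Psi(z)=\mathbb P(G>z)$. We write $\mu(f)=\int f\,\de\mu$, and $\mu(h)$ for the density of $\mu$ at a point $h$. Constants $C,c>0$ are absolute unless a subscript indicates a dependence. ``With high probability'' refers to $N\to\infty$ with all other parameters fixed.

\section{Main results}

\subsection{The threshold at large degree}

\begin{theorem}\label{thm:main}
As $p\to\infty$,
\[
\tfrac p2\,\ALG(t^p)^2=\ell_p+\Ka+o(1),\qquad
\tfrac p2\inf_{\xi\in\Xi_p}\ALG(\xi)^2=\ell_p+\Ka+o(1).
\]
\end{theorem}

The two sides of this result are most naturally stated in terms of
\begin{equation}\label{eq:lambda}
\lambda(g)=\sqrt{\frac2\pi}\,\frac{g}{1+e^{2g^2}} .
\end{equation}
For large $p$, let $g_p$ be the largest solution of $2\lambda(g)=1/p$. Then $g_p\sim\sqrt{(\log p)/2}$, and taking logarithms gives
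\begin{equation}\label{eq:gp}
2g_p^2=\ell_p+\tfrac12\log\tfrac4\pi+o(1).
\end{equation}

\begin{theorem}\label{thm:lower}
There is a sequence $E_p=p^{-1/2}\big(2g_p+\frac{1+o(1)}{2g_p}\big)$ such that the following holds for all large $p$ and every $\xi\in\Xi_p$. We have $\ALG(\xi)\ge E_p$, and there is an IAMP algorithm whose output $\bs^{\rm alg}\in\Sigma_N$ satisfies $H_N(\bs^{\rm alg})/N\ge E_p$ with high probability. The algorithm uses a number of evaluations of $\nabla H_N$ that is independent of $N$, coordinatewise operations, and one rounding pass.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are $g_0$ and a function $\eps(g)$, tending to $0$ as $g\to\infty$, such that for every mixture $\xi$ and every $g\ge g_0$,
\[
\ALG(\xi)\le g\int_0^1\sqrt{\xi'(t)}\,\de t+(1+\eps(g))\,\frac{\lambda(g)}g\sqrt{\xi'(1)} .
\]
\end{theorem}

\begin{remark}
The following picture is not used in the proofs. Each coordinate of the algorithm moves in a double well with barrier height about $2g^2$, and its spin is the well in which it ends. Correlations between wells decay at the Kramers rate $\lambda(g)$. The field of the pure model forgets its past while the squared norm of the iterate grows by about $1/p$. Matching these two time scales gives $2\lambda(g)=1/p$.
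\end{remark}

\subsection{Approximation ratio and the dynamical transition}

\begin{corollary}\label{cor:ratio}
Let $\rho_p(\eps)=\sqrt{(\ell_p+\Ka+\eps)/(p\log2)}$. For each $\eps>0$ and all $p\ge p_0(\eps)$,
\[
\rho_p(-\eps)\le\inf_{\xi\in\Xi_p}\frac{\ALG(\xi)}{\OPT(\xi)}\le\rho_p(\eps).
\]
Moreover:
\begin{itemize}
\item[(a)] For every $\xi\in\Xi_p$, the algorithm of Theorem \ref{thm:lower} reaches energy $\rho_p(-\eps)\OPT(\xi)$ with high probability.
\item[(b)] Let $p'\in\{p-1,p\}$ be even and $\xi(t)=t^{p'}$. For each fixed $L$, any $L$-Lipschitz algorithm reaches energy $\rho_p(\eps)\OPT(\xi)$ with probability exponentially small in $N$.
\end{itemize}
\end{corollary}

For the pure model, the two inverse temperatures of \cite[(1.3)--(1.4)]{Ala24} are
\begin{align*}
\beta_d&=\inf\big\{\beta>0:\ q=F(\beta^2pq^{p-1})\text{ for some }q\in(0,1]\big\},&
F(y)&=1-e^{-y/2}\,\E\sech(\sqrt y\,G),\\
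\bar\beta_d&=\inf_{z>0}\frac{2\sqrt p\,\varphi(z)}{1-(1-2\Psi(z))^p}.
\end{align*}
In the replica symmetric phase the Gibbs energy at inverse temperature $\beta$ is $\beta\xi(1)=\beta$. These numbers are therefore also energies.

\begin{corollary}\label{cor:dyn}
As $p\to\infty$,
\[
\tfrac p2\big(\ALG(t^p)^2-\beta_d^2\big)\to\log\tfrac4\pi>0,\qquad
\tfrac p2\big(\bar\beta_d^2-\ALG(t^p)^2\big)\to\log\tfrac e2>0 .
\]
For large $p$, the algorithm of Theorem \ref{thm:lower} reaches an energy strictly above $\beta_d$ in the pure model.
\end{corollary}

\section{Message passing algorithms and stochastic control}

\subsection{From controls to algorithms}

Let $(B_t)_{t\in[0,1]}$ be a Brownian motion. A \emph{control} is a process $v$, progressively measurable for the filtration of $B$, such that $\E v_t^2=1$ for almost every $t$ and $M_t=\int_0^tv_s\,\de B_s$ satisfies $|M_1|\le1$ almost surely. Its value is
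\[
\cV_\xi(v)=\int_0^1\sqrt{\xi''(t)}\;\E v_t\,\de t .
\]
This is the problem of \cite[Section 4]{AMS21}, normalized so that the set of controls does not depend on $\xi$. The next proposition is essentially contained in that paper. We include a proof because the achievability theorem there has regularity hypotheses that exclude pure models with $p\ge3$.

We use state evolution \cite[Proposition 3.1]{AMS21} in the following form. Let $f_j:\R^{j}\to\R$, $j\ge0$, be smooth Lipschitz functions, with $f_0$ constant. There are deterministic coefficients $d_{j,i}$ for which the iteration
\begin{equation}\label{eq:amp}
\bm^j=f_j(\bz^1,\dots,\bz^j),\qquad \bz^{j+1}=\nabla H_N(\bm^j)-\sum_{i=1}^jd_{j,i}\,\bm^{i-1},
\end{equation}
with $f_j$ acting coordinatewise, has the following property. Empirical averages of pseudo-Lipschitz functions of the coordinates of $\bz^1,\dots,\bz^j$ converge in probability to expectations under a centered Gaussian vector $(Z^1,\dots,Z^j)$. Its covariance is given recursively by $\E Z^{i+1}Z^{j+1}=\xi'(\E f_if_j)$, where $f_j$ stands for $f_j(Z^1,\dots,Z^j)$.

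\begin{proposition}\label{prop:control}
Let $v$ be a control and $\xi$ a mixture.
\begin{itemize}
\item[(a)] $\cV_\xi(v)\le\ALG(\xi)$.
\item[(b)] For each $\eps>0$, a number of steps of \eqref{eq:amp} independent of $N$, followed by rounding, produces $\bs\in\Sigma_N$ with $H_N(\bs)/N\ge\cV_\xi(v)-\eps$ with high probability.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\gamma$ be a step function, and set $X_t=\int_0^t\xi''\gamma M_s\,\de s+\int_0^t\sqrt{\xi''}\,\de B_s$. By It\^o's formula and \eqref{eq:pde}, the drift of $\Phi_\gamma(t,X_t)$ is
\[
\xi''\gamma\big(M_t\,\partial_x\Phi_\gamma-\tfrac12(\partial_x\Phi_\gamma)^2\big)\le\tfrac12\xi''\gamma M_t^2 .
\]
Since $\E M_1M_t=\E M_t^2=t$, we obtain
\[
\cV_\xi(v)+\int_0^1t\xi''\gamma\,\de t=\E M_1X_1\le\E|X_1|\le\Phi_\gamma(0,0)+\frac12\int_0^1t\xi''\gamma\,\de t .
\]
Thus $\cV_\xi(v)\le\Par(\gamma)$. This extends to $\mathscr L$ by continuity.

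(b) Fix $\eps_0>0$. Let $n$ be a large power of two, $\delta=1/n$, and $G_j=(B_{j\delta}-B_{(j-1)\delta})/\sqrt\delta$. Step processes that depend only on earlier dyadic increments are dense among square integrable progressive processes. So, for all large $n$, there are smooth, bounded, Lipschitz functions $u_j=u_j(G_1,\dots,G_j)$ with
\[
\sum_{j=0}^{n-1}\int_{j\delta}^{(j+1)\delta}\E(v_t-u_j)^2\,\de t\le\eps_0^2,\qquad \E u_j^2=1 .
\]
The normalization can be imposed because $\E v_t^2=1$: rescaling each $u_j$ at most doubles the $L^2$ error. Choose a smooth, bounded, odd, Lipschitz $\chi$ with $\E\chi(G)^2=1$ and $\E(\chi(G)-G)^2\le\eps_0^2$. Define
\[
f_j=\sqrt\delta\Big(1+\sum_{i=1}^ju_{i-1}\,\chi(G_i)\Big),\qquad 0\le j\le n-1 .
\]
This is a martingale with $\E f_j^2=(j+1)\delta$, and $\|f_{n-1}-M_1\|_{L^2}\le2\eps_0+2\sqrt\delta$.

Let $\Delta_j^2=\xi'(j\delta)-\xi'((j-1)\delta)>0$. We regard $f_j$ as a Lipschitz function of $z^1,\dots,z^j$ by substituting $G_i=(z^i-z^{i-1})/\Delta_i$, with $z^0=0$. By induction, state evolution gives $\E Z^iZ^j=\xi'((i\wedge j)\delta)$. The substituted variables are therefore again independent standard normals.

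With high probability $\|\nabla^kH_N\|_{\rm op}\le C_\xi N^{1-k/2}$ for $k=1,3$ on the ball of radius $2\sqrt N$, by the usual bound on Gaussian tensor norms \cite[Section 5.2]{AMS21}. Also $\|\bm^j-\bm^{j-1}\|^2/N\to\delta$. The trapezoid rule gives
\[
H_N(\bm^j)-H_N(\bm^{j-1})=\tfrac12\big\langle\nabla H_N(\bm^j)+\nabla H_N(\bm^{j-1}),\,\bm^j-\bm^{j-1}\big\rangle+O_\xi(N\delta^{3/2}).
\]
Substitute \eqref{eq:amp} for the gradients. In the limit, $f_j-f_{j-1}$ is orthogonal to $f_0,\dots,f_{j-1}$, to $Z^{j-1}$ and to $Z^{j+1}-Z^j$. After division by $N$, the first term on the right therefore converges to
\[
\E\big[(Z^j-Z^{j-1})(f_j-f_{j-1})\big]=\sqrt\delta\,\Delta_j\;\E u_{j-1}\;\E[G\chi(G)] .
\]
We have $H_N(\bm^0)/N\to0$. Moreover $\Delta_j/\sqrt\delta$ approximates $\sqrt{\xi''}$ on $[(j-1)\delta,j\delta]$, uniformly in $j$. Summing over $j$ shows that, for large $n$, with high probability $H_N(\bm^{n-1})/N\ge\cV_\xi(v)-C_\xi\eps_0$.

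Since $|M_1|\le1$, clipping $\bm^{n-1}$ to $[-1,1]^N$ moves it by at most $C\eps_0\sqrt N$. This costs at most $C_\xi\eps_0N$ in energy. Finally, the coordinatewise rounding of \cite[Section 5.3]{AMS21} maps any point of $[-1,1]^N$ to $\Sigma_N$ with energy loss $o(N)$, with high probability.
\end{proof}

\subsection{Choice of the control}\label{sec:choice}

For $g>0$ consider the diffusion
\begin{equation}\label{eq:sde}
\de h_r=b(h_r)\,\de r+g\,\de W_r,\qquad b(h)=g^2\tanh h-\frac h2 .
\end{equation}
Its generator is $\cL=\frac{g^2}2\partial_h^2+b\,\partial_h$, and we denote its semigroup by $P_s$. It is reversible for the probability measure
\[
\mu(\de h)=\eta\cosh^2(h)\,e^{-h^2/(2g^2)}\,\de h,\qquad \eta=\lambda(g)/g^2 .
\]
We write $\lambda=\lambda(g)$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu)$ from now on. The Dirichlet form is $\cE(f,\tilde f)=\frac{g^2}2\mu(f'\tilde f')$, and $\cE(f)=\cE(f,f)$.

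We need the following standard properties; see for instance \cite{BGL14}.
\begin{itemize}
\item The operator $-\cL$ is self-adjoint and nonnegative, with discrete spectrum. The law of $h_r$ converges to $\mu$ as $r\to\infty$.
\item For $s>0$, $\partial_hP_s\sgn$ is jointly continuous and strictly positive, because the flow is monotone and the strong maximum principle applies. It is bounded in $h$, locally uniformly in $s$, because $b'\le g^2$.
\item By reflection at $0$, $P_s$ preserves the cone of odd functions that are nonnegative on $(0,\infty)$.
\end{itemize}

Fix $T>0$ and start \eqref{eq:sde} at $h_0=0$. Let $Y_r=g\,(\partial_hP_{T-r}\sgn)(h_r)>0$. Then
\[
\E[\sgn h_T\mid h_r]=(P_{T-r}\sgn)(h_r)=\int_0^rY_u\,\de W_u .
\]
Let $t(r)=\int_0^r\E Y_u^2\,\de u$ be the second moment of this martingale. It is an increasing bijection from $[0,T]$ to $[0,1]$. Set
\[
B_{t(r)}=\int_0^r\sqrt{t'(u)}\,\de W_u,\qquad v^T_{t(r)}=\frac{Y_r}{\sqrt{t'(r)}} .
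\]
Then $B$ is a Brownian motion and $v^T$ is a positive control, with $M_1=\sgn h_T$. Its value is
\begin{equation}\label{eq:valueT}
\cV_\xi(v^T)=\int_0^T\sqrt{\xi''(t(r))\,t'(r)}\;\E Y_r\,\de r .
\end{equation}
The control depends only on $g$ and $T$.

\section{Estimates for the double well}

In this section asymptotics refer to $g\to\infty$. Note that $\eta\asymp g^{-1}e^{-2g^2}$. Put
\[
a=2g^2,\qquad \omega(h)=\sech^2(h)\,e^{h^2/(2g^2)}=\frac{\eta}{\mu(h)},\qquad \Omega(h)=\int_h^a\omega(u)\,\de u .
\]
For $h\ge0$ we have $e^{-\vartheta}\le\omega\le4e^{-\vartheta}$, where $\vartheta(h)=2h-h^2/(2g^2)$. Equivalently,
\begin{equation}\label{eq:gauss}
\tfrac14\le\frac{\mu(h)}{\eta e^{2g^2}\,e^{-(h-a)^2/(2g^2)}}\le1\qquad(h\ge0).
\end{equation}
We will also need the binary entropy $S(h)=\log(2\cosh h)-h\tanh h\in(0,\log2]$.

\begin{lemma}\label{lem:int}
We have $\Omega(0)\le1+Cg^{-2}$, $\mu(S)=(1+O(1/g))\lambda$ and $\mu(S^2)\le C\eta$. Moreover
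\[
\lim_{g\to\infty}\int_0^a\frac{\Omega^2}{\omega}\,\de h=\frac12,\qquad
\lim_{g\to\infty}\int_0^a\sech^2(2h)\,\frac{\Omega}{\omega}\,\de h<\frac12 .
\]
\end{lemma}

\begin{proof}
On $[0,a]$ we have $e^{u^2/(2g^2)}\le1+u^2e^u/(2g^2)$. This gives the bound on $\Omega(0)$, and also $\Omega(h)\to1-\tanh h$ for fixed $h$.

On the same interval $\vartheta$ is increasing and $h\le\vartheta(h)\le2h$. Hence
\[
\Omega(h)\le4e^{-3\vartheta(h)/4}\int_h^ae^{-u/4}\,\de u\le16e^{-3\vartheta(h)/4}.
\]
It follows that $\Omega^2/\omega\le Ce^{-h/2}$ and $\Omega/\omega\le Ce^{h/2}$. By dominated convergence the two limits are $\int_0^\infty e^{-2h}\de h=\frac12$ and
\[
\int_0^\infty\sech^2(2h)\,\frac{1+e^{-2h}}2\,\de h<\int_0^\infty\sech^2(2h)\,\de h=\frac12 .
\]

Finally, $S(h)=\log(1+e^{-2|h|})+|h|(1-\tanh|h|)$, so $S(h)\cosh^2h=|h|/2+O(1)$ uniformly in $h$. Thus $\mu(S)=\eta(g^2+O(g))$ and $\mu(S^2)\le C\eta\int(1+h^2)\sech^2h\,\de h$.
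\end{proof}

\subsection{The slow mode}

Let $\lambda_1$ be the smallest eigenvalue of $-\cL$ on odd functions. Let $\psi$ be the corresponding eigenfunction, with $\|\psi\|=1$ and $\psi>0$ on $(0,\infty)$. Put $\alpha=\langle\sgn,\psi\rangle=\mu(|\psi|)\le1$ and $\tilde\alpha=\langle\tanh,\psi\rangle$.

\begin{lemma}\label{lem:eig}
We have $\lambda_1=(1+O(g^{-2}))\lambda$, $\ 1-\alpha\le(\frac12+o(1))\eta$ and $1-\tilde\alpha\le C\sqrt\eta$.
\end{lemma}

\begin{proof}
Direct integration gives $\cE(\tanh)\le\frac\lambda2\int\sech^2h\,\de h=\lambda$ and $\|\tanh\|^2=1-\sqrt{2\pi}\,g\eta$. Hence $\lambda_1\le(1+O(g\eta))\lambda$.

Integrating the eigenvalue equation from $h\ge0$ to infinity gives
\[
\tfrac{g^2}2\,\psi'(h)\mu(h)=\lambda_1\int_h^\infty\psi\,\de\mu\in(0,\lambda_1/2].
\]
So $\psi$ is increasing, and
\begin{equation}\label{eq:psi}
0\le\psi(a)-\psi(h)\le\frac{\lambda_1}\lambda\,\Omega(h),\qquad 0\le h\le a .
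\end{equation}

To treat $h>a$, let $\zeta=(\psi-\psi(a))\mathbf 1_{h>a}$. Then $\cE(\zeta)=\cE(\psi,\zeta)\le\lambda_1\|\zeta\|$. Apply the Gaussian Poincar\'e inequality to the odd reflection of $\zeta$ about $a$, and use \eqref{eq:gauss}. This gives $\|\zeta\|^2\le8\cE(\zeta)$, and hence $\|\zeta\|\le8\lambda_1$.

Since $\lambda_1^2=o(\eta)$, Lemma \ref{lem:int} now yields
\begin{equation}\label{eq:var}
\big\||\psi|-\psi(a)\big\|^2\le2\eta\Big(\frac{\lambda_1}{\lambda}\Big)^2\int_0^a\frac{\Omega^2}\omega\,\de h+128\lambda_1^2\le(1+o(1))\eta .
\end{equation}
The left side is at least the variance of $|\psi|$, which is $1-\alpha^2$. This proves the bound on $\alpha$.

Inequality \eqref{eq:var} also gives $\psi(a)\ge1-C\sqrt\eta$. Taking $h=0$ in \eqref{eq:psi}, we get $\lambda_1\ge(1-Cg^{-2})\lambda$. Finally $\|\sgn-\tanh\|^2\le\eta\int e^{-2|h|}\de h=\eta$, so $\tilde\alpha\ge\alpha-\sqrt\eta$.
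\end{proof}

\subsection{A logarithmic Sobolev inequality for even functions}

The slow mode is odd, and on even functions $\mu$ behaves much like a Gaussian of variance $g^2$. For that Gaussian the next inequality would hold with $2$ in place of $\frac72$. The proof of Theorem \ref{thm:upper} needs a constant strictly below $4$.

\begin{lemma}\label{lem:lsi}
Let $g$ be large. Let $f$ be even and smooth, with $f$ and $f'$ bounded and $\mu(f^2)=1$. Set $D=\mu(f'^2)$ and $\Ent=\mu(f^2\log f^2)$. Then
\[
\Ent\le\tfrac72\,g^2D+C\lambda .
\]
\end{lemma}

\begin{proof}
Let $\nu=\frac12\mathsf N(a,g^2)+\frac12\mathsf N(-a,g^2)$. Its density is proportional to $\cosh(2h)e^{-h^2/(2g^2)}$, and
\[
\frac{\de\nu}{\de\mu}=\frac{1+e^{-2g^2}}2\cdot\frac{\cosh2h}{\cosh^2h}\le1+e^{-2g^2}.
\]
The function $\tilde f=f\sqrt{\de\mu/\de\nu}$ is even, and $\nu(\tilde f^2)=1$. Even functions have the same integral under $\nu$ and under $\mathsf N(a,g^2)$. The Gaussian logarithmic Sobolev inequality \cite{Gro75} therefore gives
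\begin{equation}\label{eq:lsi1}
\Ent=\nu(\tilde f^2\log\tilde f^2)+\mu\Big(f^2\log\frac{\de\nu}{\de\mu}\Big)\le2g^2\nu(\tilde f'^2)+e^{-2g^2}.
\end{equation}

Let $\kappa(h)=\tanh2h-\tanh h$. Integrating by parts,
\[
\nu(\tilde f'^2)=\mu\big((f'-\kappa f)^2\big)=D+\mu\Big(f^2\Big[\kappa^2+\kappa'+2\kappa\tanh h-\frac{h\kappa}{g^2}\Big]\Big).
\]
We have $\kappa^2+\kappa'+2\kappa\tanh h=\sech^22h$ and $h\kappa\ge0$. Hence
\begin{equation}\label{eq:lsi2}
\nu(\tilde f'^2)\le D+\mu(f^2\sech^22h).
\end{equation}

It remains to bound the last term. The region $|h|>a$ contributes at most $4e^{-8g^2}\le C\eta$. For $0\le h\le a$, the Cauchy--Schwarz inequality gives $(f(h)-f(a))^2\le D\,\Omega(h)/(2\eta)$. By Lemma \ref{lem:int}, for large $g$,
\[
\int_{|h|\le a}(f(h)-f(a))^2\sech^2(2h)\,\mu(\de h)\le D\int_0^a\sech^2(2h)\frac\Omega\omega\,\de h\le\frac D2 .
\]
By \eqref{eq:gauss}, the density of $\mu$ is at least $c/g$ on $[a,a+g]$. Therefore
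\[
f(a)^2\le\frac2g\int_a^{a+g}f^2\,\de h+2g\int_a^{a+g}f'^2\,\de h\le C(1+g^2D).
\]
Also $\mu(\sech^22h)\le C\eta$. Using $(x+y)^2\le\frac43x^2+4y^2$, we conclude that, for large $g$,
\[
\mu(f^2\sech^22h)\le\tfrac23D+C\eta(1+g^2D)\le\tfrac34D+C\eta .
\]
Insert this in \eqref{eq:lsi2} and \eqref{eq:lsi1}, and recall that $g^2\eta=\lambda$ and $e^{-2g^2}\le C\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Value achieved by the control}

For $s>0$ define
\[
Q(s)=\|P_s\sgn\|^2,\qquad U(s)=g\,\mu(\partial_hP_s\sgn)>0 .
\]
Then $|Q'(s)|=g^2\mu\big((\partial_hP_s\sgn)^2\big)$. In \eqref{eq:valueT} put $r=T-s$ and let $T\to\infty$ with $s$ fixed. The law of $h_r$ converges to $\mu$, so $t(r)\to Q(s)$, $t'(r)\to|Q'(s)|$ and $\E Y_r\to U(s)$. By Fatou's lemma, for each $k\ge2$,
\begin{equation}\label{eq:Vk}
\liminf_{T\to\infty}\cV_{t^k}(v^T)\ge V_k:=\int_0^\infty\sqrt{k(k-1)\,Q(s)^{k-2}\,|Q'(s)|}\;U(s)\,\de s .
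\end{equation}

\begin{lemma}\label{lem:Vk}
For every $g>0$ and $k\ge2$,
\[
V_k\ge2g\sqrt{2\lambda_1}\,\sqrt{1-\frac1k}\;\frac{2\,\alpha^{k-1}(\tilde\alpha^2+k\eta)}{1+2(k-1)\lambda_1}.
\]
\end{lemma}

\begin{proof}
The spectral expansions of $Q$ and $|Q'|$ have nonnegative terms. Keeping only the term of $\psi$ gives
\[
Q(s)\ge\alpha^2e^{-2\lambda_1s},\qquad |Q'(s)|\ge2\lambda_1\alpha^2e^{-2\lambda_1s}.
\]
Writing $\widehat U(z)=\int_0^\infty e^{-zs}U(s)\,\de s$, we deduce
\begin{equation}\label{eq:Vk2}
V_k\ge\sqrt{2\lambda_1k(k-1)}\;\alpha^{k-1}\,\widehat U\big((k-1)\lambda_1\big).
\end{equation}

Next we find an equation for $U$. The density of $\mu$ has logarithmic derivative $2b/g^2$. Integration by parts gives
\[
U(s)=-\frac2g\langle b,P_s\sgn\rangle,\qquad U(0+)=2g\eta .
\]
Let $\varrho(h)=\frac h2\sech^2h$. A direct computation gives $\cL\tanh=-\varrho$, and hence $\cL b=-g^2\varrho-b/2$. Therefore
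\begin{equation}\label{eq:ode}
U'(s)=-\tfrac12U(s)+2g\,\langle\varrho,P_s\sgn\rangle .
\end{equation}

Both $\varrho$ and $\sgn-\tanh$ are odd and nonnegative on $(0,\infty)$, and $P_s$ preserves this cone. Using this and then the spectral expansion of $\tanh$,
\[
\langle\varrho,P_s\sgn\rangle\ge\langle\varrho,P_s\tanh\rangle=\langle-\cL\tanh,P_s\tanh\rangle\ge\lambda_1\tilde\alpha^2e^{-\lambda_1s}.
\]
The Laplace transform of \eqref{eq:ode} now yields
\[
\big(z+\tfrac12\big)\widehat U(z)\ge2g\eta+2g\,\frac{\lambda_1\tilde\alpha^2}{z+\lambda_1}.
\]
At $z=(k-1)\lambda_1$ the right side is $2g(\tilde\alpha^2+k\eta)/k$. Substituting in \eqref{eq:Vk2} proves the claim.
\end{proof}

\subsection{Optimization over the degree}

Take $g=g_p$, so that $p\eta=1/(2g^2)$. By Lemma \ref{lem:eig}, $2\lambda_1=(1+\delta)/p$ with $\delta=O(g^{-2})$. Let $2\le k\le p$ and $x=k/p$. The same lemma gives, uniformly in $k$,
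\[
\alpha^{k-1}(\tilde\alpha^2+k\eta)\ge\Big(1-\frac{(1+o(1))x}{4g^2}\Big)\Big(1-C\sqrt\eta+\frac x{2g^2}\Big)\ge1+\frac{x-o(1)}{4g^2}.
\]
Lemma \ref{lem:Vk} then implies
\begin{equation}\label{eq:ratio}
\frac{\sqrt p\,V_k}{2g}\ge\sqrt{1-\frac1k}\cdot\frac{2\sqrt{1+\delta}}{1+(1+\delta)x}\cdot\Big(1+\frac{x-o(1)}{4g^2}\Big).
\end{equation}

If $x\le1/3$, the right side is at least $\frac3{2\sqrt2}-o(1)$, which exceeds $1.05$ for large $p$. If $x>1/3$, the first factor is $1-O(1/p)$, and the second is
\[
\frac{2\sqrt{1+\delta}}{2+\delta}\Big(1+\frac{(1+\delta)(1-x)}{1+(1+\delta)x}\Big)\ge\big(1-O(g^{-4})\big)\Big(1+\frac{1-x}3\Big).
\]
In both cases the right side of \eqref{eq:ratio} is at least $1+(1-o(1))/(4g^2)$. Hence
\[
\min_{2\le k\le p}V_k\ge p^{-1/2}\Big(2g_p+\frac{1-o(1)}{2g_p}\Big).
\]
Define $E_p$ as this right side minus $2/p$. It has the required form, since $1/p=o(p^{-1/2}/g_p)$. By \eqref{eq:Vk}, there is $T=T(p)$ such that $\cV_{t^k}(v^T)\ge E_p+1/p$ for all $2\le k\le p$.

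Now let $\xi\in\Xi_p$. The weights $c_k^2$ sum to one, so concavity of the square root gives $\sqrt{\xi''(t)}\ge\sum_kc_k^2\sqrt{k(k-1)t^{k-2}}$. Since $v^T$ is positive,
\[
\cV_\xi(v^T)\ge\sum_{k=2}^pc_k^2\,\cV_{t^k}(v^T)\ge E_p+\frac1p .
\]
Proposition \ref{prop:control} with $\eps=1/p$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}

\subsection{A candidate order parameter}

Fix $t_0\in(0,1)$ and take
\[
\gamma(t)=\frac{g}{\sqrt{\xi'(t)}}\,\mathbf 1_{t\ge t_0}\in\mathscr L .
\]
Let $\bar\Phi$ solve the PDE in \eqref{eq:pde} on $[t_0,1]\times\R$, with the smooth terminal condition
\[
\bar\Phi(1,x)=\gamma(1)^{-1}\log\big(2\cosh(\gamma(1)x)\big)\ge|x| .
\]
On this interval the coefficients are smooth and $\xi''$ is bounded below. The derivative $\partial_x\bar\Phi$ solves a viscous Burgers equation. By standard parabolic theory (compare \cite{JT16}), $\bar\Phi$ is a classical solution, even in $x$, with $|\partial_x\bar\Phi|\le1$. The function $\bar\Phi-|x|$ and the higher $x$-derivatives of $\bar\Phi$ are bounded.

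For any step function $\gamma'\ge0$, the function $\bar\Phi+\frac12\int_t^1\xi''|\gamma-\gamma'|$ is a supersolution of the equation with coefficient $\gamma'$. Applying the comparison principle and letting $\gamma'\to\gamma$, we find
\begin{equation}\label{eq:comp}
\Phi_\gamma\le\bar\Phi\quad\text{on }[t_0,1]\times\R .
\end{equation}

Change variables to $s=\log(\xi'(1)/\xi'(t))\in[0,s_0]$ and $h=\gamma(t)x$, where $s_0$ corresponds to $t_0$. Put $u(s,h)=\gamma(t)\bar\Phi(t,x)$. Since $\gamma(t)=\gamma(1)e^{s/2}$ and $\xi'\gamma^2=g^2$, the PDE becomes
\[
\partial_su=\frac{g^2}2\big(\partial_h^2u+(\partial_hu)^2\big)-\frac h2\,\partial_hu+\frac u2,\qquad u(0,h)=\log(2\cosh h).
\]
The mixture no longer appears. Write
\begin{equation}\label{eq:u}
u(s,h)=\log(2\cosh h)+g^2(e^{s/2}-1)+w(s,h).
\end{equation}
Using $\sech^2+\tanh^2=1$, we obtain
\begin{equation}\label{eq:w}
\partial_sw=\cL w+\frac{g^2}2(\partial_hw)^2+\frac w2+\frac S2,\qquad w(0,\cdot)=0 .
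\end{equation}
Here $\cL$ is the generator from Section \ref{sec:choice}. The function $w$ is even in $h$. It is bounded on $[0,s_0]\times\R$, as are its $h$-derivatives, and $\partial_sw$ grows at most linearly in $h$.

\subsection{Growth of the remainder}

\begin{lemma}\label{lem:w}
There is a function $\eps(g)\ge0$, independent of $s_0$ and tending to $0$ as $g\to\infty$, such that for large $g$
\[
\mu(w(s,\cdot))\le(1+\eps(g))\,\lambda\,e^{s/2},\qquad 0\le s\le s_0 .
\]
\end{lemma}

\begin{proof}
Fix $q\ge16$ and set
\[
\Lambda(s)=\frac1q\log\mu\big(e^{qw(s,\cdot)}\big),\qquad f=e^{q(w-\Lambda)/2}.
\]
For each $s$, the function $f$ satisfies the hypotheses of Lemma \ref{lem:lsi}. Let $D$ and $\Ent$ be as in that lemma. Since $\partial_hf=\frac q2f\,\partial_hw$, we have
\[
\mu(f^2\cL w)=-\frac{2g^2D}q,\qquad
\frac{g^2}2\mu\big(f^2(\partial_hw)^2\big)=\frac{2g^2D}{q^2},\qquad
\mu(f^2w)=\Lambda+\frac{\Ent}q .
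\]
Also $\Lambda'=\mu(f^2\partial_sw)$. Equation \eqref{eq:w} therefore gives
\begin{equation}\label{eq:Lam}
2\Lambda'=\Lambda+\frac{\Ent}q-\frac4q\Big(1-\frac1q\Big)g^2D+\mu(f^2S).
\end{equation}

By the entropy inequality, the bound $0\le S\le\log2$, and Lemma \ref{lem:int},
\[
\mu(f^2S)\le\frac{\Ent+\log\mu(e^{14qS})}{14q}\le\frac{\Ent}{14q}+\mu(S)+C_q\,\mu(S^2)\le\frac{\Ent}{14q}+\mu(S)+C_q\eta .
\]
The total coefficient of $\Ent$ in \eqref{eq:Lam} is then $\frac{15}{14q}$. By Lemma \ref{lem:lsi},
\[
\frac{15}{14q}\Ent\le\frac{15}{4q}\,g^2D+\frac{C\lambda}q .
\]
Since $q\ge16$, we have $\frac{15}{4q}\le\frac4q(1-\frac1q)$, so the terms in $D$ can be dropped. We arrive at
\[
2\Lambda'\le\Lambda+A,\qquad A=\lambda\Big(1+\frac Cg+\frac Cq+\frac{C_q}{g^2}\Big).
\]
As $\Lambda(0)=0$, this gives $\Lambda(s)\le Ae^{s/2}$. Jensen's inequality gives $\mu(w)\le\Lambda$. The lemma follows with $\eps(g)=\inf_{q\ge16}(C/g+C/q+C_q/g^2)$.
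\end{proof}

We can now finish the proof of the theorem. Since $\gamma=0$ on $[0,t_0)$ and $\Phi_\gamma(t_0,\cdot)$ is $1$-Lipschitz,
\[
\Phi_\gamma(0,0)=\E\,\Phi_\gamma\big(t_0,\sqrt{\xi'(t_0)}\,G\big)\le\Phi_\gamma(t_0,0)+\sqrt{\xi'(t_0)} .
\]
The even convex function $\Phi_\gamma(t_0,\cdot)$ is smallest at $0$. By \eqref{eq:comp}, \eqref{eq:u} and Lemma \ref{lem:w},
\[
\Phi_\gamma(t_0,0)\le\frac{\mu(u(s_0,\cdot))}{\gamma(t_0)}
\le\frac{\sqrt{\xi'(t_0)}}g\,\mu\big(\log(2\cosh)\big)+\sqrt{\xi'(1)}\Big(g+(1+\eps(g))\frac\lambda g\Big).
\]
Now let $t_0\to0$. Then $\xi'(t_0)\to0$, and
\[
\frac12\int_0^1t\xi''\gamma\,\de t\ \longrightarrow\ g\int_0^1t\,\big(\sqrt{\xi'}\big)'\,\de t=g\sqrt{\xi'(1)}-g\int_0^1\sqrt{\xi'}\,\de t .
\]
Since $\ALG(\xi)\le\Par(\gamma)$ for every $t_0$, the theorem follows. \qed

\section{Proofs of Theorem \ref{thm:main} and the corollaries}

\subsection{Proof of Theorem \ref{thm:main}}

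For $\xi(t)=t^p$ we have $\xi'(1)=p$ and $\int_0^1\sqrt{\xi'}=2\sqrt p/(p+1)$. Theorem \ref{thm:lower}, and Theorem \ref{thm:upper} with $g=g_p$, give
\[
E_p\le\inf_{\xi\in\Xi_p}\ALG(\xi)\le\ALG(t^p)\le p^{-1/2}\Big(2g_p+\frac{1+o(1)}{2g_p}\Big).
\]
For each of these four quantities, $\frac p2$ times its square equals $2g_p^2+1+o(1)$. By \eqref{eq:gp} this is $\ell_p+\Ka+o(1)$. \qed

\subsection{Proof of Corollary \ref{cor:ratio}}

A union bound gives $\OPT(\xi)\le\sqrt{2\log2}$ for all $\xi\in\Xi_p$. Together with Theorem \ref{thm:lower}, this proves the lower bound and (a).

Talagrand \cite{Tal00} proved that, for large $p$, the limiting free energy of the pure model equals $\log2+\beta^2/2$ for $\beta<(1-2^{-p})\sqrt{2\log2}$. The derivative of the free energy in $\beta$ is at most $\OPT$. Hence $\OPT(t^p)\ge(1-2^{-p})\sqrt{2\log2}$. Theorem \ref{thm:main} now gives, for $p'\in\{p-1,p\}$,
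\[
\Big(\frac{\ALG(t^{p'})}{\OPT(t^{p'})}\Big)^2=\frac{\ell_p+\Ka+o(1)}{p\log2}.
\]
This proves the upper bound. Taking $p'$ even and applying Theorem \ref{thm:HS} proves (b). \qed

\subsection{Proof of Corollary \ref{cor:dyn}}

Both $\beta_d$ and $\bar\beta_d$ are handled by the following elementary lemma.

\begin{lemma}\label{lem:min}
Let $x_0,A>0$, and let $\epsilon:[x_0,\infty)\to(0,1]$ be continuous with $\epsilon(x)\sim Ax^{-1/2}e^{-x}$ as $x\to\infty$. Suppose that $J_p(x)\ge1+(p-1)\epsilon(x)$, with equality up to $O(p^2\epsilon(x)^2)$ when $p\,\epsilon(x)\le1$. Then
\[
\inf_{x\ge x_0}xJ_p(x)=\ell_p+1+\log A+o(1).
\]
\end{lemma}

\begin{proof}
At $x=\ell_p+\log A$ we have $p\,\epsilon(x)\sim1/\log p$, so $xJ_p(x)=x+1+o(1)$. This gives the upper bound.

Conversely, suppose $xJ_p(x)\le\ell_p+C_A$. Then $x\le\ell_p+C_A$ and $x\,\epsilon(x)=O((\log p)/p)$, which forces $x\sim\log p$. Writing $x=\ell_p+y$, we get
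\[
xJ_p(x)\ge\ell_p+y+(A+o(1))e^{-y}\ge\ell_p+1+\log A+o(1).\qedhere
\]
\end{proof}

For $\beta_d$, parametrize the fixed point equation by $2x=\beta^2pq^{p-1}$. This gives
\[
\tfrac p2\beta_d^2=\inf_{x>0}\,x\,F(2x)^{-(p-1)} .
\]
On $(0,1]$ we have $0<F(2x)\le\min(Cx,1-c)$. The objective is exponentially large in $p$ there, so we may restrict to $x\ge1$. Since $\int\sech=\pi$,
\[
\epsilon(x):=1-F(2x)\sim\frac{\sqrt\pi}2\,x^{-1/2}e^{-x}.
\]
Lemma \ref{lem:min} with $J_p=(1-\epsilon)^{-(p-1)}$ yields
\[
\tfrac p2\beta_d^2=\ell_p+1+\tfrac12\log\tfrac\pi4+o(1).
\]

For $\bar\beta_d$, put $x=\frac12(\varphi(z)/\Psi(z))^2$ and $\epsilon=2\Psi(z)$. As $z$ increases from $0$ to $\infty$, $x$ increases from $1/\pi$ to $\infty$. The expansion of the Mills ratio gives $x=z^2/2+1+o(1)$, and so $\epsilon\sim(e/\sqrt\pi)\,x^{-1/2}e^{-x}$. With $q=1-\epsilon$,
\[
\tfrac p2\bar\beta_d^2=\inf_x\,xJ_p(x),\qquad J_p=\Big(\frac{p\epsilon}{1-q^p}\Big)^2 .
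\]
By concavity in $j$, we have $1-q^j\ge\frac jp(1-q^p)$ for $0\le j<p$. Summing over $j$ and rearranging gives
\[
\frac{p\epsilon}{1-q^p}\ge1+\frac{(p-1)\epsilon}2 .
\]
Taylor expansion shows that this is an equality up to $O(p^2\epsilon^2)$ when $p\epsilon\le1$. Lemma \ref{lem:min} applies and yields
\[
\tfrac p2\bar\beta_d^2=\ell_p+2-\tfrac12\log\pi+o(1).
\]
The two limits follow by comparison with Theorem \ref{thm:main}. The last assertion follows because $\frac p2E_p^2=\ell_p+\Ka+o(1)$. \qed

\end{document}
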